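\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\ex}{\mathrm{e}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Threshold and the Final State of the Network SIR Model:\\
Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two theorems of Mei, Mohagheghi, Zampieri and
Bullo on the deterministic susceptible-infected-recovered (SIR) model over a
strongly connected network. Suppose that initially some infection is present
and no node is fully recovered. The first theorem says that a weighted average
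of the infection grows initially above the epidemic threshold and decays below
it, and that the system is below the threshold after a finite time. We read
all three claims from one differential identity. The second theorem says that
the final state is the unique admissible fixed point of an explicit map and is
computed by iterating that map. We prove it, with a geometric rate, from one
chord inequality and a telescoping sum, using neither eigenvectors nor a
fixed-point theorem. If fully recovered nodes are allowed, the conclusions can
fail, and we determine exactly when they hold.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem description}
An SIR epidemic uses up the susceptible individuals on which it depends. One
therefore expects its reproduction number to fall below one, and the initial
data to determine through a single equation how many individuals escape
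infection. In a well-mixed population both facts can be seen on a planar
picture. On a network the reproduction number is the spectral radius of a
time-varying matrix, and the final state solves a system of coupled
transcendental equations.

Mei et al.~\cite{MMZB} treat both questions. Their main new result, Theorem~7,
describes the dynamics and the threshold of the network SIR model. Its
companion, Theorem~8, characterizes and computes the final state. (Numbers and
statements refer to the arXiv version of January 2017.) Our aim is to prove
these theorems by arguments hardly longer than the scalar ones.

\subsection{Literature review}
The scalar model is due to Kermack and McKendrick~\cite{KM}. On networks two
points require work: crossing the threshold, and uniqueness of the final state.

For the first point, Mei et al.~\cite{MMZB} pass to the limit equilibrium.
They exclude a supercritical limit by linearization and a critical limit by a
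separate computation, and return to finite time by continuity of the spectral
radius. Almeida et al.~\cite[Lemma~3.3]{ABNPV} exclude both cases at once, by
testing the infection against the left eigenvector of the limit operator, and
then also use continuity. Thieme~\cite[Remark~3.4]{T} applies the limit
eigenfunctional to an inequality derived from the final size equation. Alutto
et al.~\cite[Theorem~1]{ACCF} treat matrices of rank one, whose left
eigenvector does not depend on time. See also Borgs et
al.~\cite[Section~5.3]{BHI}.

For the second point, Mei et al.\ construct a least and a greatest fixed point
by two monotone iterations. They show by induction over the graph that the
greatest avoids the upper faces of the domain, and obtain a contradiction from
strict convexity on the line through the two. Magal et al.~\cite{MSW16,MSW18}
combine monotone iteration and convexity with the Perron--Frobenius theorem
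for the Jacobian. Almeida et al.~\cite[Section~3.3]{ABNPV} first prove the
threshold crossing, then apply Banach's theorem below a late state of the
trajectory, and finally show by a monotone iteration and a first-contact
argument that every fixed point lies below that state. The models
in~\cite{ABNPV,MSW18,T} are more general than the one considered here.

Our tools also have precedents. Entrywise error bounds by a matrix whose
powers vanish are classical; see Ortega and Rheinboldt~\cite[Chapter~13]{OR}.
For quadratic systems arising from branching processes, Etessami et
al.~\cite{ESY} use the mean Jacobian between the least fixed point and the top
corner of the unit cube. Maier~\cite{M} writes the scalar final size equation
in terms of a logarithmic mean. The matrix $L$ below is a mean Jacobian of
this kind, and its entries involve logarithmic means.

\subsection{Statement of Contribution}
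We prove every statement of the two theorems for strongly connected networks
in which initially some infection is present and no node is fully recovered.

For the threshold theorem, we freeze the left eigenvector at a finite time
$\tau$ and differentiate the corresponding average of the infection. Mei et
al.\ use this derivative after $\tau$ to obtain decay, and at $\tau$ to obtain
initial growth. We observe that the same derivative \emph{before} $\tau$
yields the threshold crossing. This is a finite-time form of the argument
in~\cite{ABNPV}. It dispenses with the limit matrix, its eigenvector and the
continuity of the spectral radius, and it bounds the crossing time.

For the final-state theorem the saving is larger. We compare every point
directly with the fixed point that the trajectory supplies. One inequality
then gives uniqueness and geometric convergence together. The proof uses no
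extremal fixed points, no fixed-point theorem and no eigenvector, and it is
independent of the threshold theorem.

The restriction on recovered nodes is implicit in Theorem~7 of~\cite{MMZB},
because the eigenvector in that theorem is defined only for irreducible
matrices, that is, when every node has susceptible individuals. Theorem~8 is
printed without the restriction, and in that generality it is false. We give a
counterexample on four nodes, followed by necessary and sufficient conditions.
Thus every instance in which the printed statements are true is covered.

\subsection{Organization}
Section~\ref{sec:setup} fixes the model and the notation.
Section~\ref{sec:sir} contains the two proofs. Section~\ref{sec:boundary},
on which they do not depend, deals with fully recovered nodes.
Section~\ref{sec:conclusion} concludes.

\section{Model Set-Up and Notations}\label{sec:setup}

\emph{a) Order and matrices:} For real vectors, $x\le y$ and $x\ll y$ denote
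weak and strict inequality in every entry, and $x<y$ means $x\le y$ and
$x\ne y$. Absolute values are entrywise, and $e_j$ is the $j$th standard basis
vector. We use the following textbook facts~\cite[Chapters~5 and~8]{HJ} on the
spectral radius $\rho(M)$ of a nonnegative square matrix $M$. It is an
eigenvalue, with left and right eigenvectors $>\zeros$, and it is positive if
$M$ is irreducible. It is a non-decreasing function of the entries. It is at
least $\alpha$ if $Mu\ge\alpha u$ for some $u>\zeros$. Finally, $M^k\to0$ if
and only if $\rho(M)<1$, and the convergence is then geometric.

\emph{b) Network and dynamics:} The contact network is a strongly connected
digraph on $n$ nodes, so its adjacency matrix $A=(a_{ij})$ is nonnegative and
irreducible (with $a_{11}>0$ if $n=1$). Given rates $\beta,\gamma>0$, the
vectors of susceptible, infected and recovered fractions obey
\begin{equation}\label{eq:sir}
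\dot s=-\beta\diag(s)Ax,\qquad
\dot x=\beta\diag(s)Ax-\gamma x,\qquad
\dot r=\gamma x .
\end{equation}
Initial conditions are always nonnegative with $s(0)+x(0)+r(0)=\ones$. Node
$i$ is \emph{fully recovered} if $r_i(0)=1$. An \emph{infection path} of
length $l\ge0$ is a sequence of nodes $i_0,\dots,i_l$ with
\[
x_{i_0}(0)>0\qquad\text{and}\qquad
s_{i_m}(0)\,a_{i_mi_{m-1}}>0\quad\text{for }1\le m\le l .
\]
A node is \emph{reachable} if some infection path ends at it.

\emph{c) Threshold and final size map:} Let $\lmax(t)=\rho(\diag(s(t))A)$, and
let $\vmax(t)>\zeros$ be a corresponding left eigenvector whose entries sum to
one. If there are several, any choice is allowed. The effective reproduction
number is $R(t)=\beta\lmax(t)/\gamma$. Put $B=(\beta/\gamma)A$ and
\[
Q=\{y\in\mathbb R^n \mid \zeros\le y\le\ones-r(0)\},\qquad
H_i(y)=s_i(0)\exp\big((B(y-\ones+r(0)))_i\big).
\]
For $y\in Q$ we have $\zeros\le H(y)\le s(0)$, so $H$ maps $Q$ into itself.

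\section{Susceptible-Infected-Recovered Model}\label{sec:sir}

\subsection{Scalar SIR model}
Both ideas are visible when $n=1$, $A=1$ and $x(0)>0$. If
$\beta s(\tau)\ge\gamma$, then $\dot x=(\beta s-\gamma)x\ge0$ on all of
$[0,\tau]$. So the system is below the threshold as soon as $x$ is smaller
than one of its earlier values.

Next, the graph of the convex non-decreasing function $H$ passes through the
points $(s(\infty),s(\infty))$ and $(s(0)+x(0),s(0))$. The chord joining them
has slope
\[
L=\frac{s(0)-s(\infty)}{s(0)-s(\infty)+x(0)}<1 .
\]
The second point lies over the right end of $Q$, so no chord over $Q$ through
the first point is steeper. Hence $|H(y)-s(\infty)|\le L|y-s(\infty)|$ on $Q$.

\subsection{Network SIR model}
We begin with standard facts, proved here for completeness;
compare~\cite{MMZB} and~\cite[Lemmas~3.1 and~3.2]{ABNPV}.

\begin{lemma}[Elementary properties]\label{lem:basic}
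For every initial condition of~\eqref{eq:sir}:
\begin{enumerate}
\item the solution exists and is nonnegative for all $t\ge0$, with
$s+x+r=\ones$, $s$ non-increasing, and $s(t)=H(\ones-r(t))$; in particular,
$s_i(t)>0$ if and only if $s_i(0)>0$;
\item the limits $s(\infty)$ and $r(\infty)$ exist, and $x(t)\to\zeros$;
\item $x_i(t)>0$ for every reachable node $i$ and every $t>0$;
\item if $x(0)>\zeros$ and $r(0)\ll\ones$, then every node is reachable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\beta Ax=B\dot r$, the first equation integrates to
$s(t)=H(\ones-r(t))\ge\zeros$. The vector $w=\ex^{\gamma t}x$ solves the
linear system $\dot w=\beta\diag(s)Aw$, whose coefficients are nonnegative, so
$w$ is nonnegative and non-decreasing. Hence $\dot s\le\zeros\le\dot r$. The
sum $s+x+r$ is constant, so the solution is bounded and therefore global.

(ii) The bounded monotone functions $s$ and $r$ converge, and so does
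$x=\ones-s-r$. Its limit is $\zeros$ because $\dot r=\gamma x$ and $r$ is
bounded.

(iii) If $x_i(0)>0$, then $w_i$ stays positive. If $w_j>0$ for $t>0$ and
$s_i(0)a_{ij}>0$, then $\dot w_i\ge\beta s_ia_{ij}w_j>0$, and so $w_i>0$, for
$t>0$. Apply this along an infection path.

(iv) Take a shortest path from the set of initially infected nodes to the
given node, where a step from $j$ to $i$ requires $a_{ij}>0$. Each node $i$
after the first has $x_i(0)=0$, so $s_i(0)=1-r_i(0)>0$.
\end{proof}

\paragraph{The Threshold}
The following is Theorem~7 of~\cite{MMZB}, with the rates written out.

\begin{theorem}[Dynamics and threshold]\label{thm:dyn}
Consider the model~\eqref{eq:sir} on a strongly connected digraph.
\begin{enumerate}
\item If $x(0)>\zeros$ and $s(0)\gg\zeros$, then $s(t)\gg\zeros$ and
$x(t)\gg\zeros$ for $t>0$, and every $s_i(t)$, as well as $\lmax(t)$, is
strictly decreasing.
\item The equilibria $(s,x)$ are the pairs $(\bar s,\zeros)$ with
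$\bar s\in[0,1]^n$. The linearization at such a pair is
\[
\dot s=-\beta\diag(\bar s)Ax,\qquad \dot x=\beta\diag(\bar s)Ax-\gamma x .
\]
\item If $\beta\lmax(\tau)<\gamma$, then on $[\tau,\infty)$ the average
$\vmax(\tau)^\top x(t)$ decreases monotonically to zero, at exponential rate
at least $\gamma-\beta\lmax(\tau)$.
\item If $\beta\lmax(0)>\gamma$, $x(0)>\zeros$ and $r(0)\ll\ones$, then
  \begin{enumerate}
  \item $\vmax(0)^\top x(0)>0$ and, as $t\to0^+$,
  \[
  \vmax(0)^\top x(t)=\vmax(0)^\top x(0)\,
  \ex^{(\beta\lmax(0)-\gamma)t+O(t^2)};
  \]
  \item $\beta\lmax(\tau)<\gamma$ for all sufficiently large $\tau$.
  \end{enumerate}
\item Every trajectory converges to an equilibrium; in particular,
$x(t)\to\zeros$.
\end{enumerate}
\end{theorem}

The substantial statement is (iv)(b). The arguments for (i)--(iii) and (iv)(a)
are essentially those of~\cite{MMZB}.

\begin{proof}
(i) Positivity is in Lemma~\ref{lem:basic}. As $A$ has no zero row, it gives
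$\dot s\ll\zeros$ for $t>0$. For $t_1<t_2$ we thus have
$s(t_2)\le\alpha s(t_1)$ with some $\alpha<1$, and so
$\lmax(t_2)\le\alpha\lmax(t_1)<\lmax(t_1)$.

(ii), (v) Every point with $x=\zeros$ is an equilibrium, and
$\dot s+\dot x=-\gamma x$ excludes any other. The linearization omits the
quadratic term $\diag(s-\bar s)Ax$. Statement (v) is
Lemma~\ref{lem:basic}(ii).

For the rest, fix $\tau\ge0$ and put $v=\vmax(\tau)$,
$c=\beta\lmax(\tau)-\gamma$ and $g(t)=v^\top x(t)$. Then
\begin{equation}\label{eq:key}
\dot g(t)=c\,g(t)+\beta\,v^\top\diag\big(s(t)-s(\tau)\big)Ax(t).
\end{equation}
The last term is nonnegative before $\tau$, zero at $\tau$, and nonpositive
after $\tau$.

(iii) After $\tau$ we have $\dot g\le cg$. Whatever the sign of $c$, it
follows that
\begin{equation}\label{eq:decay}
0\le g(t)\le g(\tau)\,\ex^{c(t-\tau)}\qquad\text{for }t\ge\tau .
\end{equation}
For $c<0$ these inequalities are the claim.

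(iv)(a) Take $\tau=0$. Lemma~\ref{lem:basic} gives $x(1)\gg\zeros$, so
$g(1)>0$, and then $g(0)>0$ by~\eqref{eq:decay}. By~\eqref{eq:key}, the smooth
function $\log g$ has derivative $c$ at $0$.

(iv)(b) Since $x(1)\gg\zeros$ and $x(t)\to\zeros$, every large $\tau$
satisfies $x(\tau)\ll x(1)$, and hence $g(\tau)<g(1)$. This forces $c<0$,
because for $c\ge0$ equation~\eqref{eq:key} gives $\dot g\ge0$ on $[0,\tau]$.
\end{proof}

The last step also bounds the crossing time. If $R(\tau)\ge1$ and
$0\le t_0<\tau$, then $g\ge g(t_0)$ on $[t_0,\tau]$, so
\[
1\ge v^\top\big(r(\tau)-r(t_0)\big)=\gamma\int_{t_0}^{\tau}g(t)\,dt
\ge\gamma\,(\tau-t_0)\min_i x_i(t_0).
\]

\paragraph{The Final State}
The following is Theorem~8 of~\cite{MMZB} for networks without fully recovered
nodes, with a rate of convergence added.

\begin{theorem}[Uniqueness and computation of the final state]\label{thm:final}
Consider the model~\eqref{eq:sir} on a strongly connected digraph, with
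$x(0)>\zeros$ and $r(0)\ll\ones$. Then
\begin{enumerate}
\item $s^*=s(\infty)$ is the only fixed point of $H$ in $Q$, and
$r(\infty)=\ones-s^*$;
\item for every $y(0)\in Q$, the iteration $y(k+1)=H(y(k))$ converges to $s^*$.
\end{enumerate}
Moreover, the convergence is geometric, uniformly in $y(0)$.
\end{theorem}

Entries of $s(0)$ may vanish here, so fully infected initial nodes are
allowed.

\begin{proof}
Letting $t\to\infty$ in Lemma~\ref{lem:basic}(i) gives $r(\infty)=\ones-s^*$
and $s^*=H(s^*)\in Q$. Therefore $H_i(y)=s_i^*\exp((B(y-s^*))_i)$, and
$s_i^*>0$ whenever $s_i(0)>0$. Write $\ex^a-1=a\,\varphi(a)$, where
$\varphi(a)=\int_0^1\ex^{\theta a}\,d\theta$ is positive and increasing. Then
\begin{equation}\label{eq:secant}
H_i(y)-s_i^*=s_i^*\,\varphi\big((B(y-s^*))_i\big)\,\big(B(y-s^*)\big)_i .
\end{equation}
Define a vector and a nonnegative matrix by
\[
z=\ones-r(0)-s^*,\qquad L_{ij}=s_i^*\,\varphi\big((Bz)_i\big)\,B_{ij}.
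\]
Every $y\in Q$ has $y-s^*\le z$, so~\eqref{eq:secant} yields
\begin{equation}\label{eq:chord}
|H(y)-s^*|\le L\,|y-s^*|\qquad\text{for }y\in Q .
\end{equation}
At the corner $y=\ones-r(0)$, where $H(y)=s(0)$, equation~\eqref{eq:secant}
reads $Lz=s(0)-s^*=z-x(0)$. Hence
\[
x(0)+Lx(0)+\dots+L^{k-1}x(0)=z-L^kz\le z\qquad\text{for all }k,
\]
and so $L^kx(0)\to\zeros$. Now $L_{ij}>0$ whenever $s_i(0)a_{ij}>0$. If an
infection path of length $l$ ends at $j$, we thus have
$L^lx(0)\ge\varepsilon e_j$ for some $\varepsilon>0$. It follows that
\begin{equation}\label{eq:columns}
L^ke_j\to\zeros\qquad\text{for every reachable node }j .
\end{equation}
All nodes are reachable by Lemma~\ref{lem:basic}(iv), so $L^k\to0$.
By~\eqref{eq:chord}, $|y(k)-s^*|\le L^k\ones$, which tends to zero
geometrically. Starting the iteration at a fixed point shows that this fixed
point is $s^*$.
\end{proof}

The proof has a direct interpretation. Row $i$ of $L$ is row $i$ of $B$
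multiplied by the logarithmic mean of $s_i(0)$ and $s_i(\infty)$, so $L$ is a
next-generation matrix averaged over the epidemic. The vector $z$ counts all
cases, and $z=x(0)+Lz$ says that each case either was present initially or was
caused by another case. It matters that~\eqref{eq:chord} compares $y$ only
with $s^*$. The Jacobian of $H$ at the corner $\ones-r(0)$ has spectral radius
$R(0)$, so above the threshold $H$ is not a contraction of $Q$ in any norm.

\section{Networks with Fully Recovered Nodes}\label{sec:boundary}
A fully recovered node can shield part of a strongly connected network. The
effect is that of a reducible contact matrix, for which non-uniqueness is
known~\cite[Section~2]{ABNPV}. Take the undirected path $1-2-3-4$ with unit
weights, and let
\[
\beta/\gamma=2\log2,\qquad x(0)=e_1,\qquad r(0)=e_2,\qquad s(0)=e_3+e_4 .
\]
Then $x(t)=\ex^{-\gamma t}e_1$ and $s$ is constant, so $R(t)=2\log2>1$ for all
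$t$. Both $(0,0,1,1)^\top$ and $(0,0,\frac12,\frac12)^\top$ are fixed points
of $H$ in $Q$. These data satisfy the hypotheses printed
in~\cite[Theorem~8]{MMZB}. So the condition $r(0)\ll\ones$ cannot simply be
deleted from Theorem~\ref{thm:dyn}(iv) or Theorem~\ref{thm:final}.

To state the exact conditions, let $P$ be the set of reachable nodes and $U$
its complement, and use them as subscripts for subvectors and blocks. Put
$K=\diag(s_U(0))B_{UU}$, with $\rho(K)=0$ if $U$ is empty.

\begin{theorem}[Arbitrary recovered fractions]\label{thm:boundary}
Consider the model~\eqref{eq:sir} with $x(0)>\zeros$.
\begin{enumerate}
\item The expansion in Theorem~\ref{thm:dyn}(iv)(a) holds if
$\vmax(0)^\top x(0)>0$. Otherwise $\vmax(0)^\top x(t)$ is identically zero.
\item If $\rho(K)<1$, then $R(\tau)<1$ for all large $\tau$. Otherwise
$R(\tau)\ge1$ for all $\tau$.
\item Statements (i) and (ii) of Theorem~\ref{thm:final} hold if
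$\rho(K)\le1$. Otherwise $H$ has a second fixed point in $Q$, and both fail.
\end{enumerate}
\end{theorem}

\begin{proof}
Equations~\eqref{eq:key}--\eqref{eq:columns} were derived without using
$r(0)\ll\ones$. By the definition of $P$, we have $s_i(0)a_{ij}=0$ for
$i\in U$ and $j\in P$. Thus $x_U$ solves a homogeneous linear system with
initial value zero. Hence $x_U\equiv\zeros$ and
$s_U\equiv s^*_U=\ones-r_U(0)$.

(i) Use~\eqref{eq:key} and~\eqref{eq:decay} with $\tau=0$.

(ii) The matrix $\diag(s(\tau))B$ is block triangular with $K$ as a diagonal
block, so $R(\tau)\ge\rho(K)$. For large $\tau$ we have
$x_P(\tau)\ll x_P(1)$. If $R(\tau)\ge1$ at such a time,
then~\eqref{eq:key} gives $g(\tau)\ge g(1)$, which forces $v_P=\zeros$. Then
$v_U$ is a left eigenvector of $K$ with eigenvalue $R(\tau)$, so
$\rho(K)\ge1$.

(iii) Under $H$, the vector $u=s_U^*-y_U$ evolves by the order-preserving map
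\[
G_i(u)=s_i^*\big(1-\exp(-(B_{UU}u)_i)\big),\qquad \zeros\le u\le s_U^* .
\]
The orbit of $s_U^*$ dominates all other orbits and decreases to a fixed point
$\bar u$ of $G$.

Suppose $\rho(K)>1$, and let $u>\zeros$ be a right eigenvector for $\rho(K)$.
Since $G(\varepsilon u)=\varepsilon\rho(K)u+O(\varepsilon^2)$ and
$G\ge\zeros$, we have $G(\varepsilon u)\ge\varepsilon u$ for small
$\varepsilon>0$. Hence $\bar u\ge\varepsilon u>\zeros$. The iterates of $H$
from $\zeros$ therefore increase to a fixed point whose $U$-part is
$s_U^*-\bar u\ne s_U^*$.

Suppose $\rho(K)\le1$. Because $1-\ex^{-a}<a$ for $a>0$, we have
$(K\bar u)_i>\bar u_i$ whenever $\bar u_i>0$. Thus $K\bar u\ge\alpha\bar u$
for some $\alpha>1$, which forces $\bar u=\zeros$. So $y_U(k)\to s_U^*$ for
every $y(0)\in Q$. By~\eqref{eq:chord}, the entrywise upper limit
$d=\limsup_k|y(k)-s^*|$ satisfies $d\le Ld$, and hence $d\le L^kd$ for all
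$k$. Since $d_U=\zeros$, equation~\eqref{eq:columns} gives $d=\zeros$. This
proves convergence, and uniqueness follows as before.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For an epidemic on a strongly connected network with no fully recovered node,
the two theorems of Mei et al.\ each reduce to one identity. Initial growth,
threshold crossing and decay follow from the sign of the last term
in~\eqref{eq:key}. Uniqueness of the final state and geometric convergence of
the iteration follow from~\eqref{eq:secant}. With fully recovered nodes, the
threshold crossing and the uniqueness of the final state are decided by the
reproduction number of the part of the network that the infection cannot
reach.

\begin{thebibliography}{99}

\bibitem{ABNPV}
L.~Almeida, P.-A. Bliman, G.~Nadin, B.~Perthame, and N.~Vauchelet.
Final size and convergence rate for an epidemic in heterogeneous population.
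\emph{Mathematical Models and Methods in Applied Sciences}, 31(5):1021--1051,
2021. Numbering as in arXiv:2010.15410.

\bibitem{ACCF}
M.~Alutto, L.~Cianfanelli, G.~Como, and F.~Fagnani.
On the dynamic behavior of the network SIR epidemic model.
\emph{IEEE Transactions on Control of Network Systems}, 2024,
doi:10.1109/TCNS.2024.3448136. Numbering as in arXiv:2309.14583.

\bibitem{BHI}
C.~Borgs, K.~Huang, and C.~Ikeokwu.
A law of large numbers for SIR on the stochastic block model: A proof via herd
immunity. arXiv:2410.07097, 2024.

\bibitem{ESY}
K.~Etessami, A.~Stewart, and M.~Yannakakis.
Polynomial time algorithms for multi-type branching processes and stochastic
context-free grammars. arXiv:1201.2374, 2012.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{KM}
W.~O. Kermack and A.~G. McKendrick.
A contribution to the mathematical theory of epidemics.
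\emph{Proceedings of the Royal Society A}, 115:700--721, 1927.

\bibitem{MSW16}
P.~Magal, O.~Seydi, and G.~Webb.
Final size of an epidemic for a two-group SIR model.
\emph{SIAM Journal on Applied Mathematics}, 76(5):2042--2059, 2016.

\bibitem{MSW18}
P.~Magal, O.~Seydi, and G.~Webb.
Final size of a multi-group SIR epidemic model: Irreducible and
non-irreducible modes of transmission.
\emph{Mathematical Biosciences}, 301:59--67, 2018.

\bibitem{M}
B.~F. Maier.
The outbreak size in SIR-type models scales as $1-1/R_0^2$.
arXiv:2612.24220, 2026.

\bibitem{MMZB}
W.~Mei, S.~Mohagheghi, S.~Zampieri, and F.~Bullo.
On the dynamics of deterministic epidemic propagation over networks.
arXiv:1701.03137, 2017.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt.
\emph{Iterative Solution of Nonlinear Equations in Several Variables}.
Academic Press, 1970.

\bibitem{T}
H.~R. Thieme.
Epidemic outbreaks in structured host populations.
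arXiv:2411.09778, version dated April 2025.

\end{thebibliography}
\end{document}
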